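\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{rem}{Remark}

\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Reg}{\mathit{Reg}}
\newcommand{\Piv}{\mathrm{Piv}}
\newcommand{\target}{\textsc{RB-Target}}
\newcommand{\search}{\textsc{RB-Search}}
\allowdisplaybreaks

\title{Don't Let the Outliers See You Coming: Near-Optimal and Efficient Assortment Optimization with Outlier Customers}
\author{Claude}
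\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online assortment optimization under the Plackett-Luce (multinomial logit) model when some customers are outliers who choose arbitrarily. For $K$ items, assortments of size at most $m$, $T$ customers and $C$ outliers, Chen, Krishnamurthy and Wang proved a regret lower bound of $\Omega(\sqrt{KT}+C)$ when $m<K/4$. Their upper bound is $\tilde O(\sqrt{mKT}+m^2C+m^2K)$, even when $C$ is known. We close this gap up to logarithmic factors. Our algorithm is efficient, does not know $C$, and has regret $O(\sqrt{KT}\log^2T+C\log T)$ for every $m$. The starting point is the \emph{rank-breaking} approach of Saha and Gaillard, which learns the scores without repeating assortments. We use this freedom to draw a fresh random assortment for each customer and to importance-weight the resulting pairwise comparisons. We also show that the bound is out of reach for deterministic algorithms, and that it fails if the adversary can cancel the purchases of ordinary customers.
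\end{abstract}

\section{Introduction}

Retailers and recommender systems learn what people like by offering a few items and observing which one is picked. The usual description of this feedback is the Plackett-Luce (PL), or multinomial logit (MNL), model: each item has a score, and is picked with probability proportional to it. If every customer follows the model and the scores are bounded, the best achievable regret is $\tilde\Theta(\sqrt{KT})$ \cite{AAGZ,CW}.

Real traffic also contains bots, fraudulent clicks and bursts of atypical shoppers. Because a single choice carries information about all the offered items, a single such visitor can distort many estimates at once. It is then natural to expect the damage to grow with the size of the assortment. We show that it need not.

\medskip\noindent\textbf{Problem (Informal): Assortment Optimization with Outliers.}
In each of $T$ rounds the learner offers at most $m$ out of $K$ items. A \emph{typical} customer picks one of them, or the No-Choice (NC) option, according to an unknown PL model. In $C$ of the rounds, selected adaptively by an adversary, the customer is an \emph{outlier} and may pick anything on offer, or nothing. The learner never sees the customer's type, and competes with the assortment that earns the most from typical customers. This online form of Huber's contamination model is due to Chen, Krishnamurthy and Wang \cite{CKW}.

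\medskip\noindent\textbf{Related Works and Limitations:}

\textbullet\ The closest work is \cite{CKW}, whose bounds are, to our knowledge, the best available for this problem. For $m<K/4$ they prove a lower bound of $\Omega(\sqrt{KT}+C)$. For known $C$, their elimination algorithm has regret
\[
O\Big(m^2C\log T+\big(m^2\sqrt{C/T}+\sqrt m\big)\sqrt{KT\log^3T}+m^2K\log^2T\Big).
\]
For unknown $C$, they obtain $\tilde O(\sqrt{KT}+C)$ multiplied by a polynomial in $m$. The bounds therefore match only for constant $m$. Their estimator compares one designated item per round with NC, and they describe the extra $\sqrt m$ as a cost of robustness.

\textbullet\ Without outliers, MNL-UCB \cite{AAGZ} repeats each assortment until NC is picked, which makes it easy to manipulate. Saha and Gaillard \cite{SG24} removed the repetitions by \emph{rank-breaking} (RB) \cite{KO,SGo}. They read each choice as a set of pairwise wins, and use the fact that the odds of item $i$ against NC do not depend on what else is offered. They do not consider outliers. Their algorithms are deterministic, and so are not robust either (Theorem~\ref{thm:det}).

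\textbullet\ For multi-armed bandits, corruption is well understood \cite{LMP,GKT}, and algorithms for adversarial rewards handle it well \cite{ZS}. That route is closed here, since adversarial MNL bandits have regret exponential in $m$ \cite{HWC}. Structure can also amplify corruption: in $d$-dimensional linear bandits the optimal multiplier is of order $\sqrt d$ \cite{LTWW}.

\medskip This leaves two questions:
\begin{center}
\emph{(1) Must the cost of an outlier grow with the assortment size $m$?}\\[2pt]
\emph{(2) Can an efficient algorithm reach the lower bound $\sqrt{KT}+C$ without knowing $C$?}
\end{center}
Up to logarithmic factors, the answers are no and yes.

\medskip\noindent\textbf{Our Contributions:}
\begin{enumerate}[leftmargin=*]
\item \textbf{Importance-Weighted Rank-Breaking:} Given any achievable revenue target $z$, the algorithm \target\ earns at least $zn-O(\sqrt{Kn}\log n+C)$ in expectation over $n$ rounds (Section~\ref{sec:target}). This is the main technical step. It uses no confidence intervals.
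\item \textbf{Near-Optimal Regret for Unknown $C$:} A robust search over the target gives regret $O(\sqrt{KT}\log^2T+C\log T)$ (Section~\ref{sec:search}). This determines the minimax regret in the model of \cite{CKW}, up to logarithmic factors, for all $m<K/4$, $T\ge K$ and $C<T$.
\item \textbf{Limits of Robustness:} Deterministic algorithms pay $\Omega(K/m)$ per outlier. If outliers are replaced by arbitrary perturbations in total variation, the price of a unit of corruption can be $\Omega(m/\log T)$ for every algorithm (Section~\ref{sec:limits}).
\end{enumerate}

\section{Problem Setup}

\textbf{Notation.} Let $[K]=\{1,\dots,K\}$ and $x_+=\max\{x,0\}$, and let $\ind\{\cdot\}$ be the indicator function. For a vector $y$ and a set $S$, put $y(S)=\sum_{i\in S}y_i$. The notation $O(\cdot)$ hides only universal constants.

\subsection{Formulation}
Item $i\in[K]$ has a known price $r_i\in[0,1]$ and an unknown score $\theta_i\in[0,\theta_{\max}]$. NC is item $0$, with $\theta_0=1$ and $r_0=0$. The learner knows the capacity $m\ge1$, the horizon $T\ge3$ and the bound $\theta_{\max}\ge1$. We write
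\[
\nu:=1+\theta_{\max}\ge2 .
\]
The setting of \cite{CKW}, and of the bounds quoted so far, is $\theta_{\max}=1$.

\subsection{Feedback model}
Round $t$ has three steps.
\begin{enumerate}[leftmargin=*]
\item The adversary decides whether the customer is an outlier ($\phi_t=1$) or typical ($\phi_t=0$). It knows $\theta$, the algorithm and the whole past, including the learner's past coin flips.
\item The learner flips fresh coins and offers $S_t\subseteq[K]$ with $|S_t|\le m$.
\item The learner observes a choice $i_t\in S_t\cup\{0\}$. An outlier picks $i_t$ arbitrarily after seeing $S_t$. A typical customer picks it, given everything so far, with probabilities
\begin{equation}\label{eq:pl}
\P(i_t=i\mid S_t)=\frac{\theta_i}{1+\theta(S_t)},\qquad i\in S_t\cup\{0\}.
\end{equation}
\end{enumerate}
Let $C:=\E\sum_{t\le T}\phi_t$, which the learner does not know. This protocol includes all the adversaries of \cite{CKW}. It also includes i.i.d.\ contamination at rate $\varepsilon$, for which $C=\varepsilon T$.

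\subsection{Performance Objective}
The expected revenue from a typical customer, its optimum, and the regret are
\[
\cR(S):=\frac{\sum_{i\in S}r_i\theta_i}{1+\theta(S)},\qquad
\cR^*:=\cR(S^*)=\max_{|S|\le m}\cR(S),\qquad
\Reg_T:=\E\sum_{t=1}^T\big(\cR^*-\cR(S_t)\big).
\]
This is the TOTE regret of \cite{CKW}.

\section{Meeting a Revenue Target with Importance-Weighted Rank-Breaking}\label{sec:target}

We first solve a simpler problem. The learner is given a target $z>0$ and $n\ge64\nu^3K$ rounds, and wants to keep the \emph{shortfall}
\[
D_t:=\sum_{s<t}(z-r_{i_s})
\]
small whenever $z\le\cR^*$. Fixing the target makes the problem linear, by the standard equivalence (see \cite{RSS})
\begin{equation}\label{eq:lin}
\cR(S)\ge z\iff\sum_{i\in S}\theta_i(r_i-z)\ge z .
\end{equation}
Only the items of $A:=\{i\in[K]:r_i>z\}$ can help. We put $w_i:=r_i-z$ and $m':=\min\{m,|A|\}$. If $A$ is empty, the algorithm always offers the empty set.

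\subsection{Algorithm Design}

\textbf{Randomized Assortment Selection.}
The algorithm keeps an estimate $y_i\in[0,1]$ of $\theta_iw_i$ for each $i\in A$. It converts these into inclusion probabilities with a log-barrier, a regularizer familiar from adversarial bandits \cite{FLLST,WL} and used for contextual MNL bandits in \cite{ZL}. Let
\begin{equation}\label{eq:phi}
\Phi(y):=\max_{q\in Q}\Big\{\langle q,y\rangle+\beta\sum_{i\in A}\ln q_i\Big\},\qquad
Q:=\Big\{q\in(0,1]^A:\sum_iq_i=m'\Big\},\qquad
\beta:=\sqrt{\frac{\nu^3}{Kn}},
\end{equation}
and let $q(y)$ be the maximizer. Note that $\beta K\le1/8$. The assortment is drawn by \emph{pivotal sampling} \cite{DT}, written $\Piv(q)$ and recalled in Appendix~\ref{app:piv}. It has $m'$ items and contains item $i$ with probability $q_i$.

\medskip\noindent\textbf{Updating Estimates from Pairwise Outcomes.}
Following \cite{SG24}, a purchase of $i$ counts as a win of $i$ over NC, and a no-choice counts as a win of NC over every offered item. A win raises $y_i$ in proportion to $w_i$, and a loss lowers it in proportion to $y_i$. Wins are $\theta_i$ times as frequent as losses, so the two moves balance near $y_i=\theta_iw_i$. Both moves are divided by $q_i$.

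\medskip\noindent\textbf{A Clock Driven by No-Choices.}
Comparisons with NC can be $m$ times rarer than rounds, so we let the step size depend on the number $\tau_t$ of no-choices before round $t$:
\[
\alpha_t:=\Big(\frac{8\nu^2}{\beta}+\frac{\tau_t}{8\nu}\Big)^{-1},\qquad
\gamma_t:=\frac{\alpha_t}{\beta}\le\frac1{8\nu^2}.
\]
As with the Q-learning step size of \cite{JABJ}, old observations are forgotten faster than in a plain average.

\begin{algorithm}[h]
\caption{\target$(z,n)$}\label{alg:target}
\begin{algorithmic}[1]
\STATE \textbf{init:} $y_1\leftarrow0\in\mathbb R^A$
\FOR{$t=1,\dots,n$}
\STATE Set $q_t\leftarrow q(y_t)$, offer $S_t\sim\Piv(q_t)$, observe $i_t$, and set $y_{t+1}\leftarrow y_t$
\IF{$i_t=i\neq0$}
\STATE $y_{i,t+1}\leftarrow\min\{1,\ y_{i,t}+(1-\gamma_t)\alpha_tw_i/q_{i,t}\}$
\ELSE
\STATE $y_{i,t+1}\leftarrow(1-\alpha_t/q_{i,t})\,y_{i,t}$ for all $i\in S_t$
\ENDIF
\ENDFOR
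\end{algorithmic}
\end{algorithm}

Lemma~\ref{lem:barrier} gives $q_{i,t}\ge\beta/2$. Hence $\alpha_t/q_{i,t}\le2\gamma_t<1$, and $y_t$ stays in $[0,1]^A$.

\begin{rem}[Why $m$ disappears]
An outlier who buys can only raise an estimate, and Lemma~\ref{lem:account} shows that overestimates need no separate control. An outlier who buys nothing lowers up to $m$ estimates. However, her arrival is decided before $S_t$ is drawn, so in expectation each $y_i$ loses at most a fraction $\alpha_t$ of its value. By \eqref{eq:lin}, we only need to protect a total value of $z\le1$, however many items share it.
\end{rem}

\subsection{Analysis: Drift Lemmas}

The $n$ rounds need not be consecutive customers. Let $\cF_t$ contain everything determined before $S_t$ is drawn, including $\phi_t$, and write $\E_t$ and $\P_t$ for conditioning on $\cF_t$. We only use that $S_t\sim\Piv(q_t)$ given $\cF_t$, and that typical customers follow \eqref{eq:pl}. The three lemmas below are proved in Appendix~\ref{app:proofs}.

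The first is the RB identity for a random assortment. It adds that, once offered, all items are compared with NC at similar rates.

\begin{lemma}\label{lem:rb}
Suppose $\phi_t=0$. Let $\kappa_t:=\P_t(i_t=0)$ and $\kappa_{i,t}:=\P_t(i_t=0\mid i\in S_t)$. For every $i\in A$,
\[
\P_t(i_t=0,\,i\in S_t)=q_{i,t}\kappa_{i,t},\qquad
\P_t(i_t=i)=\theta_iq_{i,t}\kappa_{i,t},\qquad
\kappa_t/\nu\le\kappa_{i,t}\le\nu\kappa_t .
\]
\end{lemma}

For the rest of this section, assume $0<z\le\cR^*$. Let $S^\circ:=\{i\in S^*\cap A:\theta_i>0\}$. By \eqref{eq:lin}, $\sum_{i\in S^\circ}\theta_iw_i\ge z$. We can therefore fix numbers $u_i\in(0,\theta_iw_i]$, $i\in S^\circ$, whose sum is $z$. Define
\[
d_{i,t}:=(u_i-y_{i,t})_+,\qquad
U_t:=\sum_{i\in S^\circ}d_{i,t},\qquad
\Psi_t:=\sum_{i\in S^\circ}\frac{d_{i,t}^2}{u_i},\qquad
g_t:=\sum_{i\in S^\circ}\frac{\beta}{q_{i,t}} .
\]
Here $U_t$ and $\Psi_t$ measure how much the items of $S^\circ$ are underestimated, and $g_t$ measures how rarely they are offered. By Cauchy-Schwarz, $U_t\le\sqrt{\Psi_t}\le1$. With $\sigma_t:=8\nu^2\gamma_t\le1$ and $V_t:=\sqrt{\Psi_t+\sigma_t^2}$, our two potentials are
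\[
F_t:=D_t+\frac{\Phi(y_t)-z}{\alpha_t},\qquad G_t:=\frac{4\nu V_t}{\alpha_t}.
\]

\begin{lemma}\label{lem:account}
There are random variables $\ell_t\ge0$ with $\E_t\ell_t\le\beta K$ such that, whatever the customer picks,
\[
F_{t+1}-F_t\le\ind\{i_t=0\}\,\big(\ell_t+\gamma_t+U_t-g_t/2\big).
\]
\end{lemma}

The term $U_t$ is paid for by the second potential, whose noise is in turn paid for by $-g_t/2$:

\begin{lemma}\label{lem:drift}
If $\phi_t=0$, then $\E_t[G_{t+1}-G_t]\le\kappa_t\,(3\sigma_t-V_t+g_t/2)$. If $\phi_t=1$, then $\E_t[G_{t+1}-G_t]\le8\nu+1$.
\end{lemma}

\subsection{Analysis: Shortfall Bound}

\begin{theorem}[\target: Shortfall Analysis]\label{thm:target}
Let $0<z\le\cR^*$ and $n\ge64\nu^3K$. Let $\zeta\in\{0,\dots,n\}$ be a random time with $\{\zeta\ge t\}\in\cF_t$ for all $t$. Then
\[
\E\sum_{t=1}^{\zeta}(z-r_{i_t})\le210\sqrt{\nu^3Kn}\,\ln n+10\nu\,\E\sum_{t=1}^\zeta\phi_t .
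\]
\end{theorem}

\begin{proof}[Proof sketch]
Add Lemmas~\ref{lem:account} and~\ref{lem:drift}. In a typical round the terms in $g_t$ cancel and $-V_t$ absorbs $U_t$. What remains is $\beta K$ per round, $O(\nu^2\gamma_t)$ per no-choice, and $O(\nu)$ per outlier. The no-choice terms form a harmonic sum of size $O(\nu^3\beta^{-1}\ln n)$, and our choice of $\beta$ balances it against $\beta Kn$. Appendix~\ref{app:target} gives the full proof.
\end{proof}

\section{Generalization: Unknown Optimal Revenue via Robust Search}\label{sec:search}

Algorithm~\ref{alg:target} would solve our problem if we knew $\cR^*$. Searching over the revenue level is an idea used in \cite{CWZ} for the uncapacitated problem without outliers. With outliers, the difficulty is that the early tests of a search are short, so a few outliers can decide them. We use two remedies from corrupted multi-armed bandits. Short tests are scattered at random over a long window, as in the subsampling of \cite{LMP}. The search is also restarted in phases, each relying only on the one before, as in \cite{GKT}.

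Set
\[
L:=\lceil100\ln T\rceil,\quad x:=10^9\nu^3K\ln^2T,\quad
\delta_j:=0.9^{\,j-1},\quad n_j:=\lceil x/\delta_j^2\rceil,\quad N_k:=2Ln_k .
\]
A \emph{level-$j$ test} of $z$ is a fresh run of \target$(z,n_j)$. It stops and \emph{fails} as soon as its shortfall exceeds $\delta_jn_j/2$. It \emph{passes} if it completes its $n_j$ rounds without failing. At level $j$, the search tries to keep $\cR^*$ in the interval $[a_j,a_j+\delta_j]$.

\begin{algorithm}[h]
\caption{\search}\label{alg:search}
\begin{algorithmic}[1]
\STATE \textbf{init:} $\cP_0\leftarrow(\emptyset)$, the list holding only the empty assortment
\FOR{phase $k=1,2,\dots$}
\STATE $a_1\leftarrow0$, $\cP_k\leftarrow(\emptyset)$
\FOR{level $j=1,\dots,k$}
\STATE $z_j\leftarrow a_j+0.9\,\delta_j$
\FOR{each of the next $N_k$ rounds (the \emph{window} $(k,j)$)}
\STATE Mark the round with probability $n_j/n_k$, using a fresh coin
\IF{it is marked and fewer than $L$ tests have ended in this window}
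\STATE Play one round of the current level-$j$ test of $z_j$, starting a new test if needed
\ELSE
\STATE \emph{Replay} a uniformly random entry of $\cP_{k-1}$
\ENDIF
\ENDFOR
\IF{at least $L/2$ tests of this window passed}
\STATE \emph{Accept:} $a_{j+1}\leftarrow a_j+0.1\,\delta_j$, and $\cP_k\leftarrow$ the list of all assortments offered in these passed tests, with multiplicity
\ELSE
\STATE \emph{Reject:} $a_{j+1}\leftarrow a_j$
\ENDIF
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

A test that is unfinished at the end of its window is discarded. Call a level-$j$ test \emph{unlucky} if $z_j\le\cR^*\le z_j+\delta_j/10$, the test meets at most $\delta_jn_j/(1000\nu)$ outliers, and it still fails.

\begin{lemma}\label{lem:test}
If $n_j\le T$, then a level-$j$ test is unlucky with probability at most $1/4$, conditionally on the history before it starts.
\end{lemma}

For the analysis, we let the algorithm finish the phase $\bar k$ that contains round $T$, with only typical customers after round $T$. This cannot decrease the regret. Let $C_k$ be the number of outliers in phase $k$, and put $\eta_k:=64000\,\nu C_k/N_k$ and $\eta_0:=0$.

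\begin{lemma}\label{lem:search}
Suppose $N_1\le T$. There is an event $\cE$ with $\P(\cE)\ge1-5T^{-2}$ on which every phase $k\le\bar k$ has the following properties.
\begin{enumerate}[label=(\roman*)]
\item $\cR^*-a_j\le\delta_j+\eta_k$ for all $j\le k+1$.
\item If a level-$j$ test meets $c$ outliers, then the sum of $z_j-\cR(S_t)$ over its rounds is at most $0.7\,\delta_jn_j+c$.
\item At the end of the phase, the average of $\cR$ over $\cP_k$ is at least $a_{k+1}-\eta_k$.
\end{enumerate}
\end{lemma}

\begin{theorem}[\search: Regret Analysis]\label{thm:main}
For all $m$, all $\theta\in[0,\theta_{\max}]^K$, all $r\in[0,1]^K$ and every adversary, Algorithm~\ref{alg:search} satisfies
\[
\Reg_T=O\Big(\theta_{\max}^{3/2}\sqrt{KT}\,\log^2T+\theta_{\max}\,C\log T\Big).
\]
\end{theorem}

\begin{proof}[Proof sketch]
By (i) and (ii), the tests of a window in phase $k$ cost $O(N_k(\delta_k+\eta_k))$. By (i) and (iii), its replays cost $O(N_k(\delta_k+\eta_{k-1}))$. The terms $N_k\delta_k$ grow geometrically and give the first part of the bound. Since $N_k\eta_k=O(\nu C_k)$ and a phase has $O(\log T)$ windows, the other terms give the second part. Appendix~\ref{app:main} gives the full proof.
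\end{proof}

The lower bound of \cite[Section~4.2]{CKW} reads as follows. There is a universal $c_0>0$ such that, for $m<K/4$, $K\le T$ and $0\le\varepsilon<1$, every policy has regret at least $c_0(\varepsilon T+\sqrt{KT})$ on some instance with $\theta\in[0,1]^K$ and $\lfloor\varepsilon T\rfloor$ outliers. Together with Theorem~\ref{thm:main}, it gives the minimax rate.

\begin{corollary}
Let $\theta_{\max}=1$, $m<K/4$, $K\le T$ and $0\le C<T$. The minimax regret with at most $C$ outliers is $\tilde\Theta(\sqrt{KT}+C)$, whether or not the learner knows $C$.
\end{corollary}

\begin{rem}[Computation]
The maximizer in \eqref{eq:phi} has the form $q_i=\min\{1,\beta/(\lambda-y_i)_+\}$ for a scalar $\lambda$. A round thus needs one monotone root search, which we treat as exact, and $O(K)$ further operations. The numerical constants were chosen to keep the proofs short and are far too large for practical use.
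\end{rem}

\section{Limits of Robustness}\label{sec:limits}

Our analysis uses two facts: the assortments are unpredictable, and the adversary cannot interfere with typical customers. Neither can be dropped. Both proofs are in Appendix~\ref{app:limits}.

\begin{theorem}\label{thm:det}
Let $m\le K/2$ and $C\ge1$. Every deterministic policy has regret at least $\frac14\min\{T,\lfloor CK/m\rfloor\}$ on some instance with $\theta\in[0,1]^K$ and at most $C$ outliers.
\end{theorem}

Contamination at rate $\varepsilon$ moves the choice distribution of every assortment by at most $\varepsilon$ in total variation. Call any change with this property an \emph{$\varepsilon$-perturbation}. Unlike contamination, a perturbation may remove all the purchases of a rarely chosen item.

\begin{theorem}\label{thm:tv}
Let $s=\lceil\log_2T\rceil$, $m\ge4s$, $K\ge2m^2$ and $\varepsilon=s/m$. For every policy, there are an instance with $\theta\in[0,1]^K$ and an $\varepsilon$-perturbation for which $\Reg_T\ge T/8=\frac{m}{8s}\,\varepsilon T$.
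\end{theorem}

For example, with $K=2m^2$ and $T=m^4$ the regret is $\Omega(m^4)$, while $\sqrt{KT}+\varepsilon T=O(m^3\log m)$. So Theorem~\ref{thm:main} cannot follow from any argument that treats outliers only as a small change in total variation.

\section{Conclusion}

Up to logarithmic factors, an outlier costs the learner a constant amount of revenue, whatever the number of items and the size of the assortment. The learner need not know how many outliers there are, and keeps the $\tilde O(\sqrt{KT})$ rate when there are none. Rank-breaking makes this possible because it learns about all the offered items from an assortment that is shown only once.

\medskip\noindent\textbf{Future Works.} We have not determined the optimal logarithmic factors or the optimal dependence on $\theta_{\max}$. The adaptive pivots of \cite{SG24} may help with the latter. Gap-dependent bounds that are free of $m$, and an algorithm that tunes its target without a separate search, are also natural next steps.

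\newpage
\appendix
\section*{\centering Supplementary Material}

\section{Preliminaries: Sampling and Regularization}

\subsection{Pivotal Sampling}\label{app:piv}

Let $q\in[0,1]^A$ have an integer sum. If all its coordinates are $0$ or $1$, then $\Piv(q)$ returns the support of $q$. Otherwise $q$ has at least two fractional coordinates; let $a,b$ be the first two. Replace them by one auxiliary item $\star$ of mass $c$, draw $S'$ recursively from the shorter vector, and draw an independent label $\xi\in\{a,b\}$. The output is $S=(S'\setminus\{\star\})\cup X$, defined by two cases.
\begin{itemize}
\item \emph{Case $q_a+q_b<1$.} Take $c=q_a+q_b$ and $\P(\xi=a)=q_a/c$. Let $X=\{\xi\}$ if $\star\in S'$, and $X=\emptyset$ otherwise.
\item \emph{Case $q_a+q_b\ge1$.} Take $c=q_a+q_b-1$ and $\P(\xi=a)=(1-q_b)/(1-c)$. Let $X=\{a,b\}$ if $\star\in S'$, and $X=\{\xi\}$ otherwise.
\end{itemize}
By induction, $|S|=\sum_iq_i$ and $\P(i\in S)=q_i$. The next lemma is an instance of the stochastic covering property and is known from \cite{BJ,PP}. We include a direct proof.

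\begin{lemma}\label{lem:swap}
Let $S\sim\Piv(q)$ and $0<q_i<1$. The laws of $S$ given $i\in S$ and given $i\notin S$ can be coupled so that the second set arises from the first by swapping $i$ for one other item.
\end{lemma}

\begin{proof}
We use induction on the number of coordinates. If $i\notin\{a,b\}$, apply the hypothesis to $i$ in $S'$ and use the same $\xi$ on both sides. For fixed $\xi$, adding $\star$ to $S'$ adds exactly one item to $X$, so a swap in $S'$ gives a swap in $S$.

By symmetry, it remains to treat $i=a$. In the first case, $\{a\in S\}=\{\star\in S',\xi=a\}$, and $\{a\notin S\}$ is the disjoint union of $\{\star\in S',\xi=b\}$ and $\{\star\notin S'\}$. To couple with the first part, use the same $S'$; this swaps $a$ for $b$. To couple with the second, apply the hypothesis to $\star$. Mixing the two couplings proves the claim.

In the second case, $\{a\notin S\}=\{\star\notin S',\xi=b\}$, and $\{a\in S\}$ is the disjoint union of $\{\star\notin S',\xi=a\}$ and $\{\star\in S'\}$. Again use the same $S'$ for the first part. The second part is null if $c=0$. Otherwise apply the hypothesis to $\star$: both sets then contain $b$, and $a$ is swapped for one other item.
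\end{proof}

\subsection{The Log-Barrier}

The function $\Phi$ of \eqref{eq:phi} is defined on all of $\mathbb R^A$ and is nondecreasing in each coordinate.

\begin{lemma}\label{lem:barrier}
Let $y\in[0,1]^A$, $q=q(y)$ and $M:=\langle q,y\rangle+\beta|A|$. Let $S\subseteq A$ with $|S|\le m$. Then:
\begin{enumerate}[label=(\alph*)]
\item $y(S)+\sum_{i\in S}\beta/q_i\le M$;
\item $q_i\ge\beta/2$ for all $i\in A$;
\item $\Phi(y+v)\le\Phi(y)+\langle q,v\rangle+\beta^{-1}\sum_i(q_iv_i)^2$ whenever $|q_iv_i|\le\beta/2$ for all $i$;
\item $(1-1/n)\,y(S)-\beta K\ln(nK)\le\Phi(y)\le M$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $h_i=y_i+\beta/q_i>0$. First-order optimality gives
\begin{equation}\label{eq:foc}
\langle h,q'\rangle\le\langle h,q\rangle=M\qquad\text{for all $q'$ in the closure of }Q .
\end{equation}
Extend $S$ to a set $\bar S\subseteq A$ of size $m'$.

(a) Take $q'=\ind_{\bar S}$ in \eqref{eq:foc}.

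(b) Let $q_j$ be a largest coordinate, so that $q_j\ge1/K\ge\beta$. If $i\ne j$ and $q_i<1$, moving a little mass from $j$ to $i$ is feasible. Hence $\beta/q_i\le h_i\le h_j\le1+\beta K\le2$.

(c) For $q'\in Q$, put $\rho_i=q_i'/q_i$ and $p_i=q_iv_i/\beta$. By \eqref{eq:foc}, $\langle q'-q,y\rangle\le\beta\sum_i(1-\rho_i)$. Therefore
\[
\langle q',y+v\rangle+\beta\sum_i\ln q'_i-\Phi(y)
\le\beta\sum_i\big(\ln\rho_i+1-\rho_i(1-p_i)\big)
\le-\beta\sum_i\ln(1-p_i)\le\beta\sum_i(p_i+p_i^2).
\]
The second step maximizes over each $\rho_i>0$, and the third uses $|p_i|\le1/2$.

(d) The upper bound holds because $\ln q_i\le0$. For the lower bound, evaluate \eqref{eq:phi} at $(1-\frac1n)\ind_{\bar S}+\frac{m'}{n|A|}\ind_A$, whose coordinates are at least $1/(nK)$.
\end{proof}

\section{Omitted proofs}\label{app:proofs}

In the first three proofs we drop the index $t$ from most quantities, and use a prime for time $t+1$.

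\subsection{Proof of Lemma~\ref{lem:rb}}

\begin{proof}
Let $W(S)=1+\theta(S)$. By \eqref{eq:pl}, $\kappa=\E_t[1/W(S_t)]$ and $\kappa_i=\E_t[1/W(S_t)\mid i\in S_t]$, and both identities follow. If $q_i=1$, then $\kappa_i=\kappa$. Otherwise, $\kappa$ is a convex combination of $\kappa_i$ and $\bar\kappa_i:=\E_t[1/W(S_t)\mid i\notin S_t]$. A swap changes $W$ by at most $\theta_{\max}$, and $W\ge1$, so it changes $W$ by a factor of at most $\nu$. By Lemma~\ref{lem:swap}, $\bar\kappa_i/\kappa_i\in[1/\nu,\nu]$. The same is then true of $\kappa/\kappa_i$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:account}}

\begin{proof}
Let $M$ be as in Lemma~\ref{lem:barrier}, and set $\ell:=M-y(S_t)$. Then $\ell\ge0$ by part (a), and $\E_t\ell=\beta|A|\le\beta K$.

Suppose $i_t=i\ne0$. Then $D'=D-w_i$ and $\alpha'=\alpha$. Clipping at $1$ cannot increase $\Phi$, so part (c) gives
\[
\Phi(y')-\Phi(y)\le(1-\gamma)\alpha w_i+\frac{(1-\gamma)^2\alpha^2w_i^2}{\beta}\le(1-\gamma)(1+\gamma)\alpha w_i\le\alpha w_i .
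\]
Hence $F'\le F$.

Suppose $i_t=0$. Then $D'=D+z$ and $1/\alpha'=1/\alpha+1/(8\nu)$. Part (c) and $y_i^2\le y_i$ give $\Phi(y')-\Phi(y)\le-\alpha(1-\gamma)\,y(S_t)$. Also $\Phi(y')\le\Phi(y)\le M$. Therefore
\[
F'-F\le z-(1-\gamma)(M-\ell)+\frac{M-z}{8\nu}
=\gamma z+(1-\gamma)\ell-\Big(1-\gamma-\frac1{8\nu}\Big)(M-z).
\]
Part (a) for $S^\circ$, together with $y(S^\circ)\ge z-U$, gives $M-z\ge g-U$. The coefficient $1-\gamma-1/(8\nu)$ lies in $[1/2,1]$. So $F'-F\le\gamma+\ell+U-g/2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:drift}}

\begin{proof}
Write $s_i=\alpha/q_i\le2\gamma$. We will use $U\le V$ and $\gamma\le\sigma\le V$.

\medskip\noindent\emph{Step 1: the change in $\Psi$.}
If $i_t=0$ and $i\in S_t\cap S^\circ$, then $d_i'=\big((1-s_i)(u_i-y_i)+s_iu_i\big)_+\le d_i+s_i(u_i-d_i)$. Hence
\begin{equation}\label{eq:loss}
\frac{(d_i')^2-d_i^2}{u_i}\le2s_id_i\Big(1-\frac{d_i}{u_i}\Big)+s_i^2u_i .
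\end{equation}
If $i_t=i\in S^\circ$, clipping does not affect $d_i'$, because $u_i\le1$. Since $u_i/\theta_i\le w_i\le1$, we have $d_i'=(d_i-(1-\gamma)s_iw_i)_+\le|d_i-(1-\gamma)s_iu_i/\theta_i|$, and so
\begin{equation}\label{eq:win}
\theta_i\,\frac{(d_i')^2-d_i^2}{u_i}\le-2(1-\gamma)s_id_i+s_i^2 .
\end{equation}
In all other cases $d_i'=d_i$. A purchase never increases $\Psi$. Thus, whatever the customer picks,
\begin{equation}\label{eq:J}
\Psi'-\Psi\le J:=\sum_{i\in S_t\cap S^\circ}2s_i(d_i+\gamma u_i),\qquad\text{where}\quad
\E_tJ=2\alpha(U+\gamma z)\le4\alpha V .
\end{equation}

\noindent\emph{Step 2: the change in $G$.}
Let $\tilde V=\sqrt{\Psi'+\sigma^2}$. Then $V'\le\tilde V\le\sqrt2$, and concavity gives $\tilde V\le V+(\Psi'-\Psi)/(2V)$. Since $1/\alpha'=1/\alpha+\ind\{i_t=0\}/(8\nu)$,
\begin{equation}\label{eq:G}
G'-G\le\frac{2\nu\,(\Psi'-\Psi)}{\alpha V}+\frac12\,\ind\{i_t=0\}\,\tilde V .
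\end{equation}
If $\phi_t=1$, then \eqref{eq:J} and \eqref{eq:G} give $\E_t[G'-G]\le8\nu+1$.

\medskip\noindent\emph{Step 3: typical customers.}
Let $\phi_t=0$. By Lemma~\ref{lem:rb}, case \eqref{eq:loss} has probability $q_i\kappa_i$ and case \eqref{eq:win} has probability $\theta_iq_i\kappa_i$. Adding the two, and then using $2\gamma d_i\le d_i^2/u_i+\gamma^2u_i$ and the bounds on $\kappa_i$, we get
\begin{align*}
\E_t[\Psi'-\Psi]
&\le\alpha\sum_{i\in S^\circ}\kappa_i\Big(-\frac{2d_i^2}{u_i}+2\gamma d_i+\frac{2\alpha}{q_i}\Big)\\
&\le\alpha\sum_{i\in S^\circ}\kappa_i\Big(-\frac{d_i^2}{u_i}+\gamma^2u_i+\frac{2\alpha}{q_i}\Big)
\le\alpha\kappa\Big(-\frac\Psi\nu+\nu\gamma^2+2\nu\gamma g\Big).
\end{align*}
Substitute $\Psi=V^2-\sigma^2$ and $\sigma=8\nu^2\gamma$. The first term of \eqref{eq:G} then has conditional mean at most
\[
\kappa\Big(-2V+\frac{2\sigma^2+2\nu^2\gamma^2}{V}+\frac{\sigma g}{2V}\Big)\le\kappa\Big(-2V+3\sigma+\frac g2\Big).
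\]
For the second term, Lemma~\ref{lem:rb} gives $\E_t[\ind\{i_t=0\}J]\le\nu\kappa\,\E_tJ\le4\nu\kappa\alpha V$. Hence
\[
\E_t\big[\ind\{i_t=0\}\tilde V\big]\le\kappa V+2\nu\kappa\alpha\le2\kappa V,
\]
because $2\nu\alpha\le2\nu\gamma\le\sigma\le V$. Inserting both bounds into \eqref{eq:G} proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:target}}\label{app:target}

\begin{proof}
Let $B:=\sqrt{\nu^3Kn}=\beta Kn=\nu^3/\beta$ and $Z_t:=F_t+G_t$. By Lemmas~\ref{lem:account} and~\ref{lem:drift}, the conditional mean of $Z_{t+1}-Z_t$ is at most $\beta K+\kappa_t(\gamma_t+3\sigma_t)$ if $\phi_t=0$, and at most $\beta K+8\nu+3$ if $\phi_t=1$. In both cases,
\begin{equation}\label{eq:Z}
\E_t[Z_{t+1}-Z_t]\le\beta K+25\nu^2\gamma_t\,\P_t(i_t=0)+10\nu\phi_t .
\end{equation}
Each value of $\tau_t$ occurs in at most one no-choice round. So, on every sample path,
\[
\sum_{t\le\zeta}\gamma_t\ind\{i_t=0\}\le\frac{8\nu}\beta\sum_{\tau=0}^{n-1}\frac1{64\nu^3/\beta+\tau}\le\frac{8\nu\ln n}{\beta}.
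\]
At the start, $\Phi(0)\le0$ and $V_1\le\sqrt2$, so $Z_1\le32\sqrt2\,\nu^3/\beta\le46B$. Multiply \eqref{eq:Z} by the $\cF_t$-measurable variable $\ind\{\zeta\ge t\}$, take expectations and sum over $t$. This gives
\begin{equation}\label{eq:Zup}
\E Z_{\zeta+1}\le47B+200B\ln n+10\nu\,\E\sum_{t\le\zeta}\phi_t .
\end{equation}

It remains to bound $Z_t$ from below for $t\le n+1$. Since $y_t(S^\circ)\ge z-U_t$ and $z-U_t\in[0,1]$, Lemma~\ref{lem:barrier}(d) gives
\[
\Phi(y_t)-z\ge-U_t-1/n-\beta K\ln(nK).
\]
Moreover $4\nu V_t\ge U_t$, and $1/\alpha_t\le8\sqrt{\nu Kn}+n/(8\nu)\le n$ because $n\ge64\nu^3K$. Thus
\[
Z_t\ge D_t-1-B\ln(nK)\ge D_t-1-2B\ln n .
\]
Combine this with \eqref{eq:Zup}. As $n\ge512$, we have $\ln n\ge6$ and $47B+1\le8B\ln n$, which completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:test}}

\begin{proof}
Condition on the history before the test, and drop the index $j$. We may assume $z\le\cR^*\le z+\delta/10$. Let $c=\delta n/(1000\nu)$. Let $\zeta$ be the number of rounds that the test plays before it ends, is discarded, or reaches a round that would bring its outlier count above $c$. Since $\phi_t$ is decided before $S_t$ is drawn, $\{\zeta\ge t\}\in\cF_t$. Write $D=D_{\zeta+1}$. If the test is unlucky, then $D>\delta n/2$.

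Let $X=\sum_{t\le\zeta}(1-\phi_t)(r_{i_t}-\cR(S_t))$. This is a sum of at most $n$ martingale differences bounded by $1$, so $\E|X|\le\sqrt n$. In typical rounds $z-\cR(S_t)\ge-\delta/10$, and in outlier rounds $z-r_{i_t}\ge-1$. Hence $(-D)_+\le\delta n/10+c+|X|$. By Theorem~\ref{thm:target},
\[
\E D_+=\E D+\E(-D)_+\le211\sqrt{\nu^3Kn}\,\ln T+11\nu c+\frac{\delta n}{10}
\le(0.007+0.011+0.1)\,\delta n\le\frac{\delta n}8,
\]
where we used $n\ge x/\delta^2$. Markov's inequality gives $\P(D>\delta n/2)\le1/4$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:search}}

\begin{proof}
Phase $k$ has $kN_k$ rounds, and $N_{k+1}\le2N_k$. So each phase is at most four times as long as the previous one. Since $N_1\le T$,
\begin{equation}\label{eq:length}
\bar kN_{\bar k}\le4T,\qquad n_{\bar k}\le T,\qquad\sum_{k\le\bar k}kN_k\le5T .
\end{equation}

\noindent\emph{The event $\cE$.}
For the window $(k,j)$, let $\pi=n_j/n_k$. Let $C_{k,j}$ be its number of outliers, and let $C'$ be the number of those that arrive in marked rounds. Define $\cE$ as the event that every window satisfies the following.
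\begin{enumerate}[label=(E\arabic*)]
\item At least $Ln_j$ rounds are marked, so all $L$ tests end.
\item $C'\le2\pi C_{k,j}+3\ln T$.
\item Fewer than $3L/8$ tests are unlucky.
\item In each test, $\sum_t(1-\phi_t)(r_{i_t}-\cR(S_t))\le\delta_jn_j/10$.
\end{enumerate}
The number of marks is binomial with mean $2Ln_j$, so (E1) fails with probability at most $e^{-Ln_j/4}$. Each mark is drawn after $\phi_t$ is fixed, and $1+(e-1)\pi\le e^{2\pi}$. So the running value of $\exp(C'-2\pi C_{k,j})$ is a supermartingale, and (E2) fails with probability at most $T^{-3}$. By Lemma~\ref{lem:test} and the Azuma-Hoeffding inequality, (E3) fails with probability at most $e^{-L/32}$. By the same inequality, (E4) fails for a given test with probability at most $e^{-\delta_j^2n_j/50}$.

These are $L+3$ events per window, each of probability at most $T^{-3}$. A window has more than $L+3$ rounds, so \eqref{eq:length} gives $\P(\cE^c)\le5T^{-2}$. From now on we work on $\cE$ and fix a phase $k$. Note that $\delta_jn_j\ge x\ge10^9\nu$.

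\medskip\noindent\emph{Proof of (i).}
Let $b_j=a_j+\delta_j$, so that $b_1=1\ge\cR^*$. Accepting level $j$ gives $b_{j+1}=b_j$, and rejecting it gives $b_{j+1}=z_j=b_j-\delta_j/10$. The claim holds at every index with $b_j\ge\cR^*$. If there are other indices, let $j$ be the first level with $b_{j+1}<\cR^*$. This level was rejected, and $z_j<\cR^*\le z_j+\delta_j/10$.

By (E1), more than $L/2$ of its tests failed. By (E3), more than $L/8$ of them met more than $\delta_jn_j/(1000\nu)$ outliers. Hence $C'\ge L\delta_jn_j/(8000\nu)$. Since $3\ln T\le L\delta_jn_j/(16000\nu)$, (E2) gives
\[
\frac{2n_j}{n_k}\,C_k\ge\frac{L\delta_jn_j}{16000\nu},\qquad\text{that is,}\qquad\delta_j\le\eta_k .
\]
The sequence $(a_j)$ is nondecreasing. So for all $j'>j$, we have $\cR^*-a_{j'}\le\cR^*-a_j\le\delta_j\le\eta_k$.

\medskip\noindent\emph{Proof of (ii).}
Whether a test passes or fails, its final shortfall is at most $\delta_jn_j/2+1$. By (E4),
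\[
\sum_t\big(z_j-\cR(S_t)\big)=\sum_t(z_j-r_{i_t})+\sum_t\big(r_{i_t}-\cR(S_t)\big)
\le\frac{\delta_jn_j}2+1+\frac{\delta_jn_j}{10}+c\le0.7\,\delta_jn_j+c .
\]

\noindent\emph{Proof of (iii).}
If no level is accepted, then $a_{k+1}=0$ and the claim is trivial. Otherwise, let $j$ be the last accepted level, so that $a_{k+1}=a_{j+1}=z_j-0.8\,\delta_j$. The list $\cP_k$ comes from at least $L/2$ tests of exactly $n_j$ rounds each. By (ii) and (E2), its average revenue is at least
\[
z_j-0.7\,\delta_j-\frac{2C'}{Ln_j}\ge z_j-0.7\,\delta_j-\frac{6\ln T}{Ln_j}-\frac{8C_k}{N_k}\ge z_j-0.8\,\delta_j-\eta_k .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
If $N_1>T$, then $\Reg_T\le T\le\sqrt{TN_1}=O(\sqrt{\nu^3KT}\ln^{3/2}T)$. So assume $N_1\le T$.

In each replay round of phase $k$, replace $\cR(S_t)$ by its conditional mean, which is the average of $\cR$ over $\cP_{k-1}$. This leaves the expected regret unchanged. By \eqref{eq:length}, the event $\cE^c$ contributes at most $25/T$ to it. We bound the modified sum on $\cE$, one window $(k,j)$ at a time.

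The window has at most $Ln_j$ test rounds. Write $\cR^*-\cR(S_t)=(\cR^*-z_j)+(z_j-\cR(S_t))$, and apply parts (i) and (ii) of Lemma~\ref{lem:search}. The test rounds cost at most
\[
Ln_j(\delta_j+\eta_k)+0.7L\delta_jn_j+C_{k,j}\le2N_k\delta_k+N_k\eta_k+C_{k,j},
\]
where we used $\delta_jn_j\le2x/\delta_j\le2\delta_kn_k$.

For $k\ge2$, parts (i) and (iii) for phase $k-1$ show that each replay round costs at most $\delta_k+2\eta_{k-1}$. This also holds for $k=1$, since $\delta_1=1$.

We have $N_k\eta_k=O(\nu C_k)$ and, for $k\ge2$, $N_k\eta_{k-1}=O(\nu C_{k-1})$. Each phase has at most $\bar k$ windows. So the total cost on $\cE$ is at most
\[
3\bar k\sum_{k\le\bar k}N_k\delta_k+O\Big(\nu\bar k\sum_{t\le T}\phi_t\Big).
\]
Now $N_k\delta_k\le4Lx/\delta_k$ and $\sum_{k\le\bar k}1/\delta_k\le10/\delta_{\bar k}$. By \eqref{eq:length}, $2\bar kLx/\delta_{\bar k}^2\le4T$, which also shows that $\bar k=O(\ln T)$. The first term is therefore at most
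\[
\frac{120\,\bar kLx}{\delta_{\bar k}}\le120\sqrt{2\bar kLxT}=O\big(\sqrt{\nu^3KT}\,\ln^2T\big).
\]
The second term has expectation $O(\nu C\ln T)$. Finally, $\nu\le2\theta_{\max}$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:det} and~\ref{thm:tv}}\label{app:limits}

In both proofs, all prices equal $1$.

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Let $T'=\min\{T,\lfloor CK/m\rfloor\}$. Consider the first $T'$ assortments that the policy offers when it observes only no-choices. Some item $i$ appears in at most $mT'/K\le\min\{C,T'/2\}$ of them. Set $\theta_i=1$ and all other scores to $0$, so that $\cR^*=1/2$. In the rounds where $i$ appears, send an outlier who picks NC. The policy then observes only no-choices for $T'$ rounds, and has $\cR(S_t)=0$ in at least $T'/2$ of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tv}]
Let $H$ be a uniformly random $m$-subset of $[K]$. Set $\theta_i=1/m$ on $H$ and $\theta_i=0$ elsewhere, so that $\cR^*=1/2$. If $|S\cap H|\le s$, then the purchase probability under $S$ is $\cR(S)\le s/m=\varepsilon\le1/4$. Making the customer pick NC for all such $S$ is therefore an $\varepsilon$-perturbation.

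Let $S_1,\dots,S_T$ be the assortments that the policy would offer if it observed only no-choices. They are independent of $H$, so
\[
\P\big(|S_t\cap H|>s\big)\le\binom m{s+1}\Big(\frac mK\Big)^{s+1}\le2^{-(s+1)}\le\frac1{2T}.
\]
With probability at least $1/2$, none of these $T$ events occurs. The actual run then follows this sequence and loses at least $1/4$ in every round. The regret averaged over $H$ is thus at least $T/8$, so it is at least $T/8$ for some $H$.
\end{proof}

\end{document}
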